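# Exact Limits of Collective Outlier Enumeration and an Optimal Conformalized Closed Test

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to first order, how many outliers a distribution-free method can certify when the data are spread over too many groups for their distributions to be learned. The limit is set by the largest inlier share at which certain signed moment measures remain nonnegative. We construct a closed testing procedure that is valid in finite samples and attains this limit with no knowledge of the model. No valid method does better, even one that knows the model. For discrete data, our procedure also asymptotically dominates every valid symmetric method on all subsets of the test sample at once. Its local tests use the observations outside the subset being tested, and this is necessary. We compute the exact limit for local tests that ignore those observations, and show that it can be smaller by an arbitrarily large factor.

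## 1 Introduction

### 1.1 Background and Motivation

Outliers can sometimes be counted when none of them can be identified. Magnani, Sesia and Solari (2023) built on this fact to design ACODE, which scores the observations with a classifier, applies rank tests to the scores, and combines the tests by closed testing. The output is a lower confidence bound for the number of outliers in every subset of a test sample. They ask whether optimal local tests lead to an optimal closed test. Behind this lies a more basic question: how many outliers can any valid method certify?

If the inlier law $P$ and the test law $Q$ stay fixed as the samples grow, the answer is classical: the proportion $1-\max\{\pi:Q\ge\pi P\}$. Collective outliers often arise far from that regime. Fraud may be spread over many accounts with a few transactions each, and synthetic text over many topics with a few documents each. The laws cannot then be learned, and the evidence lies in the relations among small sets of observations. We answer both questions in this setting.

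### 1.2 Contributions and Outline

Table 1 previews the results in an example where a tenth of the test points are outliers, but each one, viewed alone, is distributed like an inlier.

| Method | Limiting share of the outliers certified |
|---|---|
| Any classifier with Simes, Fisher, Wilcoxon or fixed monotone Shiraishi tests | 0% |
| Best closed test whose local tests see only the calibration data and the tested subset | 5% |
| Closed test of this paper | 100% |

*Table 1. The example of Section 3.1, with $K$ groups and $n\asymp K^{0.6}$ test points.*

Our contributions are as follows.

1. We construct a closed test that is valid under exchangeability (Theorem 1), with a polynomial-time shortcut for the total count.
2. We find the exact limit of enumeration over all valid procedures and prove that this test attains it (Theorem 2 and Corollary 1). The distributions within groups are arbitrary.
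3. We prove optimality on all $2^n$ subsets at once among symmetric procedures (Theorem 3).
4. We find the exact limit for local tests that ignore the remaining test points (Theorem 4), and bound the performance of score-based tests (Proposition 2).

Section 2 presents the method and the theorems, Section 3 solves two examples, and Section 4 discusses the scope of the results. The proofs are in the Appendices.

### 1.3 Related Work

Closed testing (Marcus et al., 1976) gives simultaneous bounds on the number of false hypotheses (Goeman and Solari, 2011). Goeman et al. (2021) showed that every admissible procedure is a closed test, which leaves the choice of local tests open.

Conformal outlier detection was developed by Bates et al. (2023) and Marandon et al. (2024). We use the latter's idea of conditioning on the unordered pooled sample. Gazin et al. (2024) and Song et al. (2026) derive simultaneous bounds from the empirical distribution of conformal $p$-values. Gao and Roquain (2026) optimize the estimate of the inlier proportion for given scores. The fixed-law problem was studied by Genovese and Wasserman (2004), Meinshausen and Rice (2006), Blanchard et al. (2010) and Patra and Sen (2016). Dorigo (2026) studies the localization of anomalies that are invisible one observation at a time.

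Three earlier ideas underlie our arguments. Inverting a binomial thinning is classical in species estimation (Goodman, 1949) and in point process theory (Yannaros, 1988). Lower bounds from matching moments, and the collision thresholds $K^{1-1/r}$, are familiar in property testing (Raskhodnikova et al., 2009; Valiant, 2011), and our first example adapts the paired construction of Paninski (2008). Finally, Canonne et al. (2023) showed, for the rate of Gaussian mean testing, that one can exploit the outliers' independence from the inliers. To our knowledge, the exact limits and the optimal closed test below are new.

## 2 Methodology

### 2.1 Setup and Problem Statement

We observe calibration inliers $Z_1,\dots,Z_m$ and test points $Z_{m+1},\dots,Z_{m+n}$. Each $Z_i=(c_i,x_i)$ has a *group* $c_i\in\mathbb N$ and a *mark* $x_i$ in a Borel subset $E$ of a Euclidean space. For example, the group may be an account and the mark a vector of transaction features.

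For $J\subseteq[n]$, let $H_J$ be the hypothesis that the calibration points and the test points in $J$ are exchangeable, conditional on the other test points. A possibly randomized procedure $d$ is *valid* if, for all $m,n,J$ and every law satisfying $H_J$,

$$
\mathbb P\big[d(S)\le |S\setminus J|\ \text{ for all } S\subseteq[n]\big]\ge1-\alpha. \tag{1}
$$

This covers the *i.i.d. model* of Magnani et al. (2023), in which the inliers are i.i.d. and the outliers are independent with arbitrary laws.

Fix nested finite partitions $\mathcal E_1,\mathcal E_2,\dots$ of $E$ whose elements, called *cells*, generate the Borel sets. For a vector $u$ of counts indexed by the cells of $\mathcal E_\ell$ and a signed measure $A$, write $|u|=\sum_Fu_F$, $u!=\prod_Fu_F!$ and $A^u=\prod_FA(F)^{u_F}$.

### 2.2 Local Tests That Use the Discarded Observations

To test $H_J$, call the test points outside $J$ *discarded*. At level $\ell$, the *type* of a group is the triple $\tau=(u,v,o)$ that counts, cell by cell, its calibration points, its points in $J$ and its discarded points. Its size is $|\tau|=|u|+|v|+|o|$.

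Let $N_J(\tau)$ be the number of groups of type $\tau$, and let $G_w$ be the number of groups of size $w$. Put $\rho_J=m/(m+|J|)$, with $0/0=1$, and

$$
M_J(k,o)=\sum_{u+v=k}N_J(u,v,o),\qquad
\bar N_J(u,v,o)=M_J(u+v,o)\,\frac{(u+v)!}{u!\,v!}\,\rho_J^{|u|}(1-\rho_J)^{|v|}.
$$

Thus $\bar N_J$ is the expected table when each undiscarded point is independently sent to the calibration sample with probability $\rho_J$. For $\ell,w\ge1$, define

$$
D_{\ell,w}(J)=\sum_{|\tau|=w}\big|N_J(\tau)-\bar N_J(\tau)\big|,
$$

$$
\Delta_{\ell,w}=\sqrt{G_w}\left((3|\mathcal E_\ell|)^{w/2}+\sqrt{2\log\frac{2^{\ell+w}(wG_w+1)^2}{\alpha}}\right).
$$

We reject $H_J$ if $D_{\ell,w}(J)>\Delta_{\ell,w}$ for some $\ell,w$. The empty set is never rejected. The corresponding closed testing bound is

$$
\hat d(S)=\min\{|S\setminus J|:\ H_J\text{ is not rejected}\}.
$$

**Theorem 1.** *The procedure $\hat d$ is valid. More precisely, under $H_J$,*

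$$
\mathbb P[H_J\text{ is rejected}]\le\alpha\sum_{w\ge1}2^{-w}\,\mathbb E\left[\frac{\mathbf 1\{G_w\ge1\}}{wG_w+1}\right]. \tag{2}
$$

### 2.3 Estimating the Number of Outliers by Inverse Thinning

The total count does not require a search over subsets. Assume $m\ge1$, and let

$$
\psi^\rho_k(u)=\prod_F\binom{u_F}{k_F}\rho^{-k_F}(1-1/\rho)^{u_F-k_F},
$$

taken to be zero unless $u\ge k$. For $X\sim\mathrm{Bin}(i,\rho)$, we have $\mathbb E(1-1/\rho+z/\rho)^X=z^i$. Comparing coefficients gives $\mathbb E\psi^\rho_k(U)=\mathbf 1\{k=k'\}$ when the $U_F\sim\mathrm{Bin}(k'_F,\rho)$ are independent.

Let $h(u,y)$ be the number of groups with calibration counts $u$ and test counts $y$, and set

$$
T_{k,o}(\rho)=\sum_{u+y=k+o}\psi_k^\rho(u)\,h(u,y),\qquad w=|k|+|o|.
$$

This is a linear combination of the $N_J(\tau)$ with coefficients bounded by $(2/\rho)^w$. At $\rho=\rho_J$, the same combination of the $\bar N_J(\tau)$ equals $M_J(k,o)$. Hence every unrejected $J$ satisfies

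$$
\big|T_{k,o}(\rho_J)-M_J(k,o)\big|\le(2/\rho_J)^w\Delta_{\ell,w}. \tag{3}
$$

The statistic depends on $J$ only through $|J|$, and it estimates a count. A clearly negative value therefore excludes every set of that size.

> **Algorithm 1: Inverse-thinning shortcut**
>
> **Input:** calibration data, test data and level $\alpha$.
>
> 1. Find the largest $j\in\{0,\dots,n\}$ such that, at $\rho=m/(m+j)$, we have $T_{k,o}(\rho)\ge-(2/\rho)^w\Delta_{\ell,w}$ for all $\ell,k,o$. Call it $\hat n_0$.
>
> **Output:** the lower bound $n-\hat n_0$.

By (3), $n-\hat n_0\le\hat d([n])$, so the output is valid. A constraint can fail only if $\Delta_{\ell,w}<G_w$. This forces $(3|\mathcal E_\ell|)^w<m+n$ and $\ell<m+n$, so only polynomially many statistics are needed, each with polynomially many terms.

### 2.4 The Exact Limit of Enumeration

To study power, let $(A,B)$ be a pair of random finite measures on $E$. We assume only that their total masses satisfy $|A|,|B|\le\beta$ for a constant $\beta$, and that $\mathbb E|A|=\mathbb E|B|=1$.

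Each of $K$ groups receives an independent, unobserved copy $(A_c,B_c)$. Given these, its calibration and test marks form independent Poisson processes with intensities $\kappa\lambda A_c$ and $\lambda B_c$, where $\kappa>0$ is fixed. Each sample is listed in random order. Thus $n\approx K\lambda$ and $m\approx\kappa n$.

Given the intensities and the sample sizes, both samples are i.i.d. If $B=(1-\theta)A+\theta\Gamma$ for an outlier intensity $\Gamma$, this is the usual mixture model, with about $\theta n$ outliers.

Let $K\to\infty$ in one of two regimes.

- **Sparse of order $r\in\{1,2,\dots\}$:** $K\lambda^r\to\infty$ and $K\lambda^{r+1}\to0$. Equivalently, $K^{1-1/r}\ll K\lambda\ll K^{1-1/(r+1)}$. Set $W=1$.
- **Proportional:** $\lambda>0$ is fixed. Set $r=\infty$ and $W=W_\lambda:=e^{-\lambda(\kappa|A|+|B|)}$.

Define signed measures on $E^{t+s}$, and a threshold, by

$$
\mu^\pi_{t,s}=\mathbb E\big[W\,A^{\otimes t}\otimes(B-\pi A)^{\otimes s}\big],\qquad
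\pi^*=\max\big\{\pi\in[0,1]:\ \mu^\pi_{t,s}\ge0\text{ whenever }t+s\le r\big\}. \tag{4}
$$

We write $\pi^*=\pi_r$ in the sparse regime and $\pi^*=\pi(\lambda)$ in the proportional regime.

**Proposition 1.** *The set in (4) is the interval $[0,\pi^*]$. Moreover, $\pi_1=\max\{\pi:\mathbb EB\ge\pi\mathbb EA\}$, and $\pi(\lambda)\to\max\{\pi:B\ge\pi A\text{ a.s.}\}$ as $\lambda\to\infty$.*

At its two ends, (4) therefore reduces to the classical threshold, first for the marks alone and then for fully known laws. The next theorem covers the regimes in between. For a Borel set $F\subseteq E$, let

$$
S_F=\{j:x_{m+j}\in F\},\qquad \Lambda(F)=\mathbb E[B(F)-\pi^*A(F)].
$$

In particular, $S_E=[n]$ and $\Lambda(E)=1-\pi^*$.

**Theorem 2.** *In either regime, the following hold for every Borel set $F$.*

*(a) $\hat d(S_F)/n\to\Lambda(F)$ and $(n-\hat n_0)/n\to1-\pi^*$ in probability.*

*(b) Let $d$ be any valid procedure, which may depend on $K$, $\lambda$ and the law of $(A,B)$. For every $\varepsilon>0$,*

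$$
\limsup_{K\to\infty}\mathbb P\big[d(S_F)>(\Lambda(F)+\varepsilon)n\big]\le\alpha.
$$

*(c) If $A$ is nonrandom, (b) holds even if $d$ is valid only in the i.i.d. model.*

The $\alpha$ in (b) is unavoidable, since a valid procedure may report anything with that probability.

The converse rests on a decoy. The measure $B-\pi A$ may have a negative part, and then it is not the intensity of any outliers. If its moments are nonnegative, however, they define a genuine random configuration of points. Adding that configuration to a share $\pi$ of inliers reproduces the law of the data.

Independence between groups can be relaxed. Suppose that $\lambda$ is fixed and that $(A_c,B_c)_{c\ge1}$ is stationary and mixing. Merge successive blocks of $L$ groups into single groups with marks in $[L]\times E$. Let $\pi^{(L)}$ be the threshold (4) for a merged group, and let $\hat d^{(L)}$ be our bound for the merged data at level $\alpha2^{-L}$.

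**Corollary 1.** *In this model, put $\pi^*=\inf_L\pi^{(L)}$. The procedure $\tilde d=\max_L\hat d^{(L)}$ is valid and satisfies $\tilde d(S_F)\ge(\Lambda(F)-o_{\mathbb P}(1))n$. The conclusion of Theorem 2(b) also holds.*

Taking $E=[0,1)$ and reading $c+x$ as a time stamp, this covers events on the line with randomly fluctuating rates and no natural groups.

### 2.5 Optimality for All Subsets at Once

A user of closed testing may choose any subset after seeing the data, so procedures should be compared on all subsets.

An *$\ell$-symmetry* of the data is a permutation of the observations that preserves the two samples, the cell of each mark in $\mathcal E_\ell$, and the relation of sharing a group. It induces a permutation $\sigma$ of the test indices. Call $d$ *$\ell$-symmetric* if $d(\sigma S)=d(S)$ for all such $\sigma$ and all $S$. When $E$ is finite, every deterministic rule that ignores the names of the groups and the order of the observations is $\ell$-symmetric for large $\ell$.

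**Theorem 3.** *Fix $\ell$, and let $d$ be valid and $\ell$-symmetric. It may depend on $K$, $\lambda$ and the law of $(A,B)$. In either regime, for every $\varepsilon>0$,*

$$
\limsup_{K\to\infty}\mathbb P\Big[\max_{S\subseteq[n]}\{d(S)-\hat d(S)\}>\varepsilon n\Big]\le\alpha.
$$

Within this class, power on one subset need not be traded against power on another, to first order.

### 2.6 The Limits of Self-Contained and Score-Based Tests

Call a family of local tests *self-contained* if it has the form

$$
\phi_J=\phi\big(Z_1,\dots,Z_m;(Z_{m+j})_{j\in J}\big),
$$

where $\phi$ has level $\alpha$ whenever its arguments are i.i.d. The function $\phi$ may depend on the model. This class includes every two-sample test of the calibration data against the points in $J$. It also includes rank tests with a one-class classifier trained on part of the calibration data.

Define

$$
\pi_r^{\rm sc}=\max\big\{\pi\in[0,1]:\ \mathbb E[A^{\otimes t}\otimes B^{\otimes s}]\ge\pi^s\,\mathbb E[A^{\otimes(t+s)}]\text{ whenever }t+s\le r\big\}.
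$$

Expanding $B=\pi A+(B-\pi A)$ shows that $\pi_r\le\pi_r^{\rm sc}\le\pi_1$. Let $\hat d^{\rm sc}$ be the closed test that applies Section 2.2 to each $J$ after deleting the discarded points from the data.

**Theorem 4.** *In the sparse regime of order $r$, $\hat d^{\rm sc}([n])/n\to1-\pi_r^{\rm sc}$ in probability. Every closed test $d$ with self-contained local tests satisfies, for all $\varepsilon>0$,*

$$
\limsup_{K\to\infty}\mathbb P\big[d([n])>(1-\pi_r^{\rm sc}+\varepsilon)n\big]\le\alpha.
$$

When $\pi_r<\pi_r^{\rm sc}$, no choice of two-sample tests gives optimal enumeration, however powerful each test is for its own hypothesis.

ACODE can also train its classifier on the pooled sample, and its local tests are then not self-contained. To cover this case, add a training sample with intensities $\kappa'\lambda A_c$, for a fixed $\kappa'\ge0$. This does not change $\pi_r$. Allow any score function learned from the training data and the unordered pooled sample, with ties broken at random.

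**Proposition 2.** *Apply closed testing to these scores with the Simes test, the Storey–Simes test with a fixed threshold, the Fisher test, or the Shiraishi test with a fixed continuous, nondecreasing, nonconstant density $g$, as defined in Magnani et al. (2023). In every sparse regime,*

$$
d([n])\le(1-\pi_1+o_{\mathbb P}(1))n.
$$

*The same holds for any data-driven choice among finitely many such tests.*

The Wilcoxon–Mann–Whitney test is the case $g(x)=2x$.

## 3 Analytical Demonstrations

In both examples $A$ is nonrandom, so the limits also hold for procedures valid only in the i.i.d. model.

### 3.1 Lehmann Alternatives with Hidden Directions

Let $A$ be uniform on $[0,1]$. In each group, the outlier density is $2x$ or $2(1-x)$ with equal probability. Then $B$ has density $1\pm\theta(2x-1)$. Since $\mathbb EB=A$, we have $\pi_1=1$.

Consider a sparse regime with $r\ge2$. The density of $\mu^\pi_{0,2}$ is

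$$
(1-\pi)^2+\theta^2(2x-1)(2y-1),
$$

which is negative near $(0,1)$ if $\pi>1-\theta$. Since also $B\ge(1-\theta)A$, we get $\pi_r=1-\theta$. Our method certifies all but $o_{\mathbb P}(n)$ of the outliers.

With $a_i=\theta(2x_i-1)$, the density of $\mathbb EB^{\otimes s}$ is

$$
\tfrac12\prod_i(1+a_i)+\tfrac12\prod_i(1-a_i)\ \ge\ \prod_i\sqrt{1-a_i^2}\ \ge\ (1-\theta^2)^{s/2},
$$

with equality at $(0,1)$ when $s=2$. Hence $\pi_r^{\rm sc}=\sqrt{1-\theta^2}$. The best self-contained closed test certifies a share $(1-\sqrt{1-\theta^2})/\theta\approx\theta/2$ of the outliers, which vanishes as $\theta\to0$. Table 1 is the case $\theta=0.1$.

### 3.2 Synthetic Data with Missing Modes

Let $E$ be a single point and $A=1$. The outliers come from a generator that misses a random share $\delta$ of the groups. Thus $B=1-\theta$ with probability $\delta$, and $B=1-\theta+b$ otherwise, where $b=\theta/(1-\delta)$.

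Only odd $s$ matter in (4). Put $q=e^{\lambda b}\delta/(1-\delta)$, reading $\lambda=0$ in the sparse regimes. The constraint of order $s$ is $\pi-(1-\theta)\le b/(1+q^{1/s})$. The certifiable share of the outliers is therefore

$$
\frac{1-\pi^*}{\theta}=1-\frac1{(1-\delta)\big(1+\sup_{s\le r,\ s\text{ odd}}q^{1/s}\big)}.
$$

For $\delta=0.1$, it is zero below $n=K^{2/3}$. It jumps to about $0.25$ at $K^{2/3}$, to $0.32$ at $K^{4/5}$ and to $0.36$ at $K^{6/7}$, and approaches $4/9$ through infinitely many further steps. By Jensen's inequality, $\pi_r^{\rm sc}=1$ throughout.

For $\delta=1/2$, the share is zero in every sparse regime and $\tanh(\lambda\theta)$ in the proportional regime. Detection, however, succeeds as soon as $r\ge2$. Indeed, $J=[n]$ leaves no group with two discarded points, whereas Lemma A1(c) requires order $K\lambda^2$ such groups of any unrejected set. The outliers can thus be detected just above $K^{1/2}$ observations, while no positive share can be certified in any sparse regime.

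## 4 Discussion

In the models studied here, a first-order optimal closed test exists, but in general it cannot be assembled from optimal two-sample tests. A local test must also check that the calibration labels are balanced relative to the points it discards.

Our optimality results ignore errors of order $o(n)$. They use Poisson sample sizes and bounded total intensities, and they exclude the boundaries between regimes. The critical values were chosen for short proofs and are conservative. Proposition 2 does not cover the Shiraishi test with an estimated density, although Theorem 2(b) applies to it as to any valid method. When $A$ is random, we have not determined the limit for methods that are valid only for i.i.d. inliers.

## A1 Finite-Sample Validity

**Proof of Theorem 1.** Assume $H_J$ and write $\rho=\rho_J$. If $\rho\in\{0,1\}$, every $D_{\ell,w}(J)$ is zero, so suppose $0<\rho<1$.

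Condition on the discarded points and on the unordered collection of the others. This fixes $G_w$ and $\bar N_J$, and the calibration sample is a uniform $m$-subset of the undiscarded points.

Fix $\ell,w$ with $G_w\ge1$. The groups of size $w$ contain $L\le wG_w$ undiscarded points, and we may assume $L\ge1$. Let $X$ of them be calibration points.

Convex functions of a sum have no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb Ee^{aX}\le(1-\rho+\rho e^a)^L$ for all real $a$. Optimizing Markov's inequality over $a$ gives

$$
\mathbb P[X=x]\le e^{-L\,\mathrm{KL}(x/L\,\|\,\rho)}
=\frac{\mathbb P[\mathrm{Bin}(L,\rho)=x]}{\mathbb P[\mathrm{Bin}(L,x/L)=x]}
\le(L+1)\,\mathbb P[\mathrm{Bin}(L,\rho)=x].
$$

Here KL is the Bernoulli relative entropy, and the last step holds because $x$ is a mode of $\mathrm{Bin}(L,x/L)$. Given $X$, the labels are uniformly arranged. So every event concerning these $L$ labels is at most $L+1$ times as likely as under independent Bernoulli($\rho$) labels.

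Under independent labels, the groups are independent. Each $N_J(\tau)$ has mean $\bar N_J(\tau)$ and variance at most that mean. There are at most $R=(3|\mathcal E_\ell|)^w$ types of size $w$, so Cauchy–Schwarz gives $\mathbb ED_{\ell,w}(J)\le\sqrt{RG_w}$.

Relabeling one group changes $D_{\ell,w}(J)$ by at most 2. The bounded differences inequality (McDiarmid, 1989) then gives

$$
\mathbb P\big[D_{\ell,w}(J)>\sqrt{RG_w}+\sqrt{2G_wz}\big]\le e^{-z}.
$$

Take $z=\log\{2^{\ell+w}(wG_w+1)^2/\alpha\}$, multiply by $wG_w+1$, and sum over $\ell,w$. This proves (2). If $H_J$ is not rejected, then $\hat d(S)\le|S\setminus J|$ for all $S$, which proves (1). ∎

## A2 Properties of the Threshold

**Proof of Proposition 1.** The set in (4) is closed and contains 0. For $\pi<\pi'$, expand $B-\pi A=(B-\pi'A)+(\pi'-\pi)A$ to get

$$
\mu^\pi_{t,s}=\sum_{U\subseteq[s]}(\pi'-\pi)^{s-|U|}\,\eta_U, \tag{A1}
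$$

where $\eta_U$ is $\mu^{\pi'}_{t+s-|U|,\,|U|}$ with its coordinates permuted. Hence the set is an interval. The formula for $\pi_1$ is immediate.

Let $\pi_\circ=\max\{\pi:B\ge\pi A\text{ a.s.}\}$. Clearly $\pi(\lambda)\ge\pi_\circ$. Fix $\pi>\pi_\circ$. Since there are countably many cells, some cell $F$ has $(B-\pi A)(F)<0$ with positive probability.

Suppose $\pi\le\pi(\lambda)$. Writing each $B$ as $\pi A+(B-\pi A)$ shows that, for all $i,j,k\ge0$,

$$
\mathbb E\big[W_\lambda\,A(F)^iB(F)^j\,\{(\kappa A+B)(F^c)\}^k\,(B-\pi A)(F)\big]\ge0.
$$

Multiply by $\kappa^i\lambda^{i+j+k}/(i!\,j!\,k!)$, and sum over all $k$ and all $(i,j)$ with $\kappa j<\pi i$. This gives

$$
\mathbb E\big[\mathbf 1\{\kappa Y<\pi X\}(B-\pi A)(F)\big]\ge0,
$$

where $X$ and $Y$ are conditionally Poisson with means $\kappa\lambda A(F)$ and $\lambda B(F)$. As $\lambda\to\infty$, the left side tends to $\mathbb E\min\{(B-\pi A)(F),0\}<0$. So $\pi(\lambda)<\pi$ for all large $\lambda$. ∎

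## A3 The Structure of Unrejected Sets

From now on, "with high probability" means with probability tending to one. In both regimes, $m/(K\lambda)\to\kappa$ and $n/(K\lambda)\to1$ in probability. For fixed $\ell$ and $1\le w=|u|+|y|\le r$, the count $h(u,y)$ is binomial and $K\lambda^w\to\infty$. Hence

$$
\frac{h(u,y)}{K\lambda^w}\xrightarrow{\mathbb P}\frac{\kappa^{|u|}}{u!\,y!}\,\mathbb E[WA^uB^y]. \tag{A2}
$$

In particular, $G_w/(K\lambda^w)$ has a positive limit, and $\Delta_{\ell,w}=o_{\mathbb P}(K\lambda^w)$.

In the sparse regime, the groups of size greater than $w$ contain $O(K\lambda^{w+1})$ points in expectation. Two consequences hold in both regimes.

- The right side of (2) tends to zero, by dominated convergence.
- For each $\varepsilon>0$ there is a finite $w_0\le r$ such that, with high probability, groups larger than $w_0$ contain at most $\varepsilon n$ points. In the sparse regime, $w_0=1$ works.

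Put $g_p(k,o)=\mathbb E[WA^k(B-pA)^o]$ and $p_J=\kappa|J|/m$, so that $\rho_J=\kappa/(\kappa+p_J)$. With high probability, $p_J\le2$ for all $J$.

**Lemma A1.** *Fix $\ell$ and a size $w\le r$.*

*(a) For $|k|+|o|=w$, uniformly in $p\in[0,2]$,*

$$
\frac{T_{k,o}(\kappa/(\kappa+p))}{K\lambda^w}=\frac{(\kappa+p)^{|k|}}{k!\,o!}\,g_p(k,o)+o_{\mathbb P}(1).
$$

*(b) Every unrejected $J$ has $p_J\le\kappa\hat n_0/m\le\pi^*+o_{\mathbb P}(1)$.*

*(c) Uniformly over unrejected $J$ and types of size $w$,*

$$
\frac{N_J(u,v,o)}{K\lambda^w}=\frac{\kappa^{|u|}p_J^{|v|}}{u!\,v!\,o!}\,g_{p_J}(u+v,o)+o_{\mathbb P}(1).
$$

*Proof.* (a) Insert (A2) into the definition of $T_{k,o}$, whose coefficients are bounded uniformly in $p$. Inside the expectation, the sum factors over cells. Consider one cell, with $a=A(F)$, $b=B(F)$ and scalar counts $k,o$. Since $\kappa/\rho=\kappa+p$ and $\kappa(1-1/\rho)=-p$, its factor is

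$$
\sum_{i=0}^o\binom{k+i}{k}\rho^{-k}(1-1/\rho)^i\,\frac{(\kappa a)^{k+i}\,b^{o-i}}{(k+i)!\,(o-i)!}
=\frac{\{(\kappa+p)a\}^k\,(b-pa)^o}{k!\,o!}.
$$

(b) The first inequality follows from (3). Let $\hat p=\kappa\hat n_0/m$. Since $\hat p\le1+o_{\mathbb P}(1)$, it suffices to show that $\mathbb P[\hat p\ge p']\to0$ for each $p'\in(\pi^*,1]$.

Some $\mu^{p'}_{t,s}$ with $t+s\le r$ fails to be nonnegative. By the monotone class theorem, it is negative on a product of cells from a single level. That is, $g_{p'}(k,o)<0$ for some level and some $k,o$ with $|k|+|o|\le r$.

By (a) and the definition of $\hat n_0$, we have $g_{\hat p}(k',o')\ge-o_{\mathbb P}(1)$ whenever $k'+o'=k+o$. On the event $\hat p\ge p'$,

$$
g_{p'}(k,o)=\sum_{o'\le o}\frac{o!}{o'!\,(o-o')!}\,(\hat p-p')^{|o-o'|}\,g_{\hat p}(k+o-o',o')\ge-o_{\mathbb P}(1).
$$

The left side is a negative constant, so this event has vanishing probability.

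(c) By (3) and (a), $M_J(k,o)/(K\lambda^w)$ equals the right side of (a) at $p=p_J$, uniformly over unrejected $J$. Substitute this into $\bar N_J$ and use $|N_J(\tau)-\bar N_J(\tau)|\le\Delta_{\ell,w}$. ∎

## A4 The Decoy

Let $\Omega$ be the event that no group has more than $r$ points. It has probability tending to one in the sparse regime and is certain in the proportional regime.

**Lemma A2.** *Let $\pi=0$ or $0<\pi<\pi^*$. In the proportional regime, $\pi=\pi^*$ is also allowed. For large $K$, the data conditional on $\Omega$ can be generated together with random sets $J_p\subseteq J_\pi\subseteq[n]$, for $0\le p\le\pi$, with the following properties.*

*(a) For each $p$, the hypothesis $H_{J_p}$ holds conditional on $(m,n,J_p)$.*

*(b) $|J_p|/n\to p$ and $|S_F\setminus J_\pi|/n\to\mathbb E(B-\pi A)(F)$ in probability.*

*(c) If $A$ is nonrandom, the joint law of the data and $J_\pi$ is within $o(1)$ in total variation of a mixture of i.i.d. models with inlier set $J_\pi$.*

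*Proof.* For $k+s\le r$, define

$$
\nu_{k,s}=\frac{\lambda^{k+s}(\kappa+\pi)^k}{k!\,s!}\,\mathbb E\big[W_\lambda\,A^{\otimes k}\otimes(B-\pi A)^{\otimes s}\big].
$$

*Step 1: positivity.* In the proportional regime, or if $\pi=0$, these measures are nonnegative by Proposition 1. Otherwise, apply (A1) with $\pi'=\pi_r$, so that every $\eta_U\ge0$. The same expansion gives

$$
\mathbb E\big[A^{\otimes k}\otimes(B+\pi A)^{\otimes s}\big]=\sum_U(\pi_r+\pi)^{s-|U|}\eta_U\le C\mu^\pi_{k,s},
\qquad C=\Big(\frac2{\pi_r-\pi}\Big)^r.
$$

The variation measure of $B-\pi A$ is at most $B+\pi A$, and $0\le1-W_\lambda\le\lambda(\kappa+1)\beta$. Therefore

$$
\mathbb E\big[W_\lambda A^{\otimes k}\otimes(B-\pi A)^{\otimes s}\big]\ge\{1-C\lambda(\kappa+1)\beta\}\,\mu^\pi_{k,s},
$$

which is nonnegative for small $\lambda$.

*Step 2: construction.* In each group independently, draw $k$ *ordinary* marks and $s$ *planted* marks from the law proportional to $(\nu_{k,s})_{k+s\le r}$. Send each ordinary point independently to the calibration sample with probability $\kappa/(\kappa+\pi)$. Send all remaining points to the test sample, and list each sample in random order.

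Consider a group with $t$ calibration points and $y$ test points, whose planted points occupy the positions $U\subseteq[y]$. Before normalization, the measure of such outcomes is

$$
\frac{\lambda^{t+y}\kappa^t}{t!\,y!}\,\mathbb E\Big[W_\lambda\,A^{\otimes t}\otimes\bigotimes_{i=1}^yC_i\Big],
\qquad C_i=\begin{cases}B-\pi A,&i\in U,\\ \pi A,&i\notin U.\end{cases}
$$

Summing over $U$ gives

$$
a_{t,y}:=\frac{\lambda^{t+y}\kappa^t}{t!\,y!}\,\mathbb E\big[W_\lambda\,A^{\otimes t}\otimes B^{\otimes y}\big]. \tag{A3}
$$

This is exactly the law of a group in the true model. So the construction is normalizable and reproduces the law of the data given $\Omega$.

Let $J_\pi$ index the ordinary test points. Obtain $J_p$ by keeping each of them independently with probability $p/\pi$, with $J_0=\emptyset$.

*Step 3: property (a).* Condition on the test points outside $J_p$ and on the unlabeled collection of all other points. The latter are independently calibration points with probability $\kappa/(\kappa+p)$. Given also $(m,n,J_p)$, they are therefore assigned uniformly to the calibration positions and the positions in $J_p$.

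*Step 4: property (b).* Let $R$ count the planted marks of one group that lie in $F$. In the proportional regime, summing the exponential series gives

$$
\mathbb Ez^R=\mathbb E\exp\{\lambda(z-1)(B-\pi A)(F)\}. \tag{A4}
$$

So $R$ has mean $\lambda\mathbb E(B-\pi A)(F)$ and finite variance. In the sparse regime, the term $\nu_{0,1}$ gives the same mean up to $O(\lambda^2)$, and $\mathbb ER^2=O(\lambda)$.

Chebyshev's inequality now gives the limit of $|S_F\setminus J_\pi|/n$. Taking $F=E$ gives $|J_\pi|/n\to\pi$, and hence $|J_p|/n\to p$.

*Step 5: property (c).* If $A$ is nonrandom, then $|A|=1$ and

$$
\nu_{k,s}=\Big(e^{-\lambda(\kappa+\pi)}\frac{\{\lambda(\kappa+\pi)\}^k}{k!}A^{\otimes k}\Big)\otimes
\Big(\frac{\lambda^s}{s!}\,\mathbb E\big[e^{-\lambda(|B|-\pi)}(B-\pi A)^{\otimes s}\big]\Big).
$$

In the sparse regime, relax the restriction $k+s\le r$ to $s\le r$. This changes the joint law by $O(K\lambda^{r+1})=o(1)$ in total variation.

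The ordinary points now form a Poisson process independent of the planted points. Given the planted points and $(m,n,J_\pi)$, they are i.i.d. from $\mathrm{Unif}[K]\otimes A$. This is an i.i.d. model whose outlier laws are point masses. ∎

Since $\mathbb P(\Omega)\to1$, conditioning on $\Omega$ affects none of the limits below. By Lemma A2(a) and (2), each fixed $J_p$ is unrejected with high probability.

## A5 Proofs of the Optimality Results

### A5.1 Theorem 2 and Corollary 1

**Proof of Theorem 2.** *Upper bounds.* Choose $\pi$ as in Lemma A2, with $\pi^*-\pi<\varepsilon/2$. By Lemma A2(a) and validity,

$$
d(S)\le|S\setminus J_\pi|\quad\text{for all }S \tag{A5}
$$

with probability at least $1-\alpha-o(1)$. By Lemma A2(b), $|S_F\setminus J_\pi|\le(\Lambda(F)+\varepsilon)n$ with high probability. This proves (b), and Lemma A2(c) gives (c).

For $\hat d$, the event (A5) has probability tending to one, because $J_\pi$ is unrejected. Together with $n-\hat n_0\le\hat d([n])$, this gives the upper bounds in (a).

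*Lower bounds.* Lemma A1(b) gives the claim for $n-\hat n_0$.

For $\hat d(S_F)$, fix $\varepsilon>0$ and take $w_0$ as in Appendix A3. Choose a union $F'$ of cells of some level $\ell$ such that $\mathbb E(A+B)(F\triangle F')\le\varepsilon$. Writing $u(F')$ for the total count of $u$ in $F'$, consider the function

$$
f(u,v,o)=v(F')-(p_J/\kappa)\,u(F').
$$

On types of size $w$ we have $|f|\le w/\rho_J$. Also $\sum_{|\tau|=w}f(\tau)\bar N_J(\tau)=0$, because $(1-\rho_J)/\rho_J=p_J/\kappa$. Hence, with high probability, every unrejected $J$ satisfies

$$
|J\cap S_F|\le\frac{p_J}{\kappa}\,\#\{i\le m:x_i\in F'\}+\sum_{w\le w_0}\frac{w\Delta_{\ell,w}}{\rho_J}+\varepsilon n+|S_{F\setminus F'}|.
$$

By Lemma A1(b) and the law of large numbers, the right side is at most $(\pi^*\mathbb EA(F)+2\varepsilon+o_{\mathbb P}(1))n$. Finally, $\hat d(S_F)=|S_F|-\max_J|J\cap S_F|$ over unrejected $J$, and $|S_F|/n\to\mathbb EB(F)$. ∎

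**Proof of Corollary 1.** Validity follows from a union bound over $L$.

Lemma A1 and the lower bounds above use the model only through laws of large numbers for sums over groups. For each fixed $L$, mixing makes the sequence of merged groups ergodic, so these laws still hold. The last, incomplete block is negligible. Therefore

$$
\hat d^{(L)}(S_F)/n\ge\mathbb E(B-\pi^{(L)}A)(F)-o_{\mathbb P}(1),
$$

and we may choose $L$ with $\pi^{(L)}$ arbitrarily close to $\pi^*$.

For the converse, merge all $K$ groups into one. Since $\pi^*\le\pi^{(K)}$, Steps 1–3 of Lemma A2 apply to this single group with $\pi=\pi^*$. By (A4), the number $R$ of planted marks in $F$ satisfies

$$
\mathbb ER=\mathbb EY,\qquad \operatorname{Var}R=\mathbb EY+\operatorname{Var}Y,\qquad
Y=\lambda\sum_{c\le K}(B_c-\pi^*A_c)(F).
$$

The mean ergodic theorem gives $\operatorname{Var}Y=o(K^2)$. Thus $R/n\to\Lambda(F)$ in probability, and (A5) completes the proof. ∎

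### A5.2 Theorem 3

**Proof of Theorem 3.** We show that every unrejected set is almost contained in a symmetric image of the decoy.

Fix $\varepsilon>0$. Choose $w_0\le r$ so that, with high probability, larger groups contain at most $\varepsilon n/2$ points. For a small $\eta>0$, take $\pi$ as in Lemma A2 with $\pi^*-\pi\le\eta$, and a finite $\eta$-net of $[0,\pi]$.

With high probability, $J_p$ is unrejected for every $p$ in the net, and $p_{J_p}\to p$ in probability. By Lemma A1(b), with high probability every unrejected $J$ has $|p_J-p|\le3\eta$ for some $p$ in the net.

The expression in Lemma A1(c) is a polynomial in $p_J$. Applying it at level $\ell$ to both $J$ and $J_p$ gives

$$
\sum_{1\le|\tau|\le w_0}|\tau|\,\big|N_J(\tau)-N_{J_p}(\tau)\big|\le(C\eta+o_{\mathbb P}(1))n, \tag{A6}
$$

uniformly in $J$, where $C$ does not depend on $\eta$. Choose $\eta$ with $C\eta<\varepsilon/4$.

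For each type $\tau$, pair as many groups as possible that have type $\tau$ under $J_p$ with groups that have type $\tau$ under $J$. Paired groups have the same calibration and test counts in each cell. The pairing therefore extends to a permutation of all groups that preserves these counts.

Lift this permutation to an $\ell$-symmetry $\sigma$ which, within each pair, maps the points of $J_p$ onto those of $J$. Then $J\setminus\sigma J_p$ lies in unpaired groups. By (A6) and the choice of $w_0$, with high probability,

$$
|J\setminus\sigma J_\pi|\le|J\setminus\sigma J_p|\le\varepsilon n.
$$

On the event (A5), the symmetry of $d$ gives, for every $S$,

$$
d(S)=d(\sigma^{-1}S)\le|S\setminus\sigma J_\pi|\le|S\setminus J|+\varepsilon n.
$$

Minimizing over unrejected $J$ shows that $d(S)\le\hat d(S)+\varepsilon n$ for all $S$, with probability at least $1-\alpha-o(1)$. ∎

### A5.3 Theorem 4 and Proposition 2

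**Proof of Theorem 4.** *Upper bound.* The case $\pi_r^{\rm sc}=0$ is trivial, so fix $0<\pi<\pi_r^{\rm sc}$. Let

$$
b_{t,y}=\frac{\lambda^{t+y}\kappa^t\pi^y}{t!\,y!}\,\mathbb E\big[e^{-\lambda(\kappa+\pi)|A|}A^{\otimes(t+y)}\big].
$$

This is the law of a group whose calibration and test intensities are $\kappa\lambda A$ and $\pi\lambda A$. Recall the true law $a_{t,y}$ from (A3). For $y\ge1$, $t+y\le r$ and small $\lambda$,

$$
b_{t,y}\le(\pi/\pi_r^{\rm sc})^y\,e^{\lambda(\kappa+1)\beta}\,a_{t,y}\le a_{t,y}.
$$

In each group with such counts, keep all test points with probability $db_{t,y}/da_{t,y}$, and otherwise keep none. In groups larger than $r$, keep none. Let $J$ index the kept points, and let $b'$ be the law of one group's calibration and kept points.

Then $b'_{t,y}=b_{t,y}$ when $y\ge1$ and $t+y\le r$, and $b'_{t,y}=0$ when $y\ge1$ and $t+y>r$. The calibration marginals of $b'$ and $b$ agree, so $b'_{t,0}\ge b_{t,0}$. Thus $b'\ge b$ on all configurations of size at most $r$. The total variation distance between them is $O(\lambda^{r+1})$, and over $K$ groups it is $o(1)$.

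Under $b^{\otimes K}$, all points are i.i.d. given the sample sizes and the $A_c$. A self-contained test therefore rejects $H_J$ with probability at most $\alpha+o(1)$. For the test defining $\hat d^{\rm sc}$, this probability tends to zero by (2). When $H_J$ is not rejected, $d([n])\le n-|J|$, and $|J|/n\to\pi$ in probability. Let $\pi\uparrow\pi_r^{\rm sc}$.

*Lower bound.* Fix a level $\ell$ and count vectors $u,v$, and put $k=u+v$ and $w=|k|\le r$. Let $N'_J(u,v)$ be the type counts after the discarded points are deleted.

The reduced data have at most $\sum_{w'\ge w}G_{w'}=O_{\mathbb P}(K\lambda^w)$ groups of size $w$. The critical value is therefore $o_{\mathbb P}(K\lambda^w)$, uniformly in $J$. Comparing the expected counts of the types $(u,v)$ and $(k,0)$, every unrejected $J$ satisfies

$$
N'_J(u,v)=\frac{k!}{u!\,v!}\,(p_J/\kappa)^{|v|}N'_J(k,0)+o_{\mathbb P}(K\lambda^w).
$$

Whatever $J$ is,

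$$
N'_J(k,0)\ge h(k,0),\qquad
N'_J(u,v)\le h(u,v)+\sum_{w'>w}G_{w'}=h(u,v)+o_{\mathbb P}(K\lambda^w).
$$

With (A2), these give $\mathbb E[A^uB^v]\ge p_J^{|v|}\,\mathbb E[A^{u+v}]-o_{\mathbb P}(1)$.

For each $p'\in(\pi_r^{\rm sc},1]$, the monotone class theorem supplies $\ell,u,v$ with $\mathbb E[A^uB^v]<p'^{|v|}\,\mathbb E[A^{u+v}]$. Hence $p_J\le\pi_r^{\rm sc}+o_{\mathbb P}(1)$ uniformly over unrejected $J$, which proves the lower bound. ∎

**Proof of Proposition 2.** Assume $\pi_1>0$, and fix $0<\pi<\pi_1$ and $\varepsilon\in(0,1)$. Call a calibration or test point *isolated* if its group contains no other point, including training points. All but $o_{\mathbb P}(n)$ of these points are isolated.

Let $W'=e^{-\lambda((\kappa+\kappa')|A|+|B|)}$. Per group, the isolated calibration and test marks have intensities $\kappa\lambda\mathbb E[W'A]$ and $\lambda\mathbb E[W'B]$. For small $\lambda$, we have $\mathbb E[W'B]\ge\pi\mathbb E[W'A]$. Keep each isolated test point with probability $\pi\,d\mathbb E[W'A]/d\mathbb E[W'B]$, evaluated at its mark. The kept set $J$ has $|J|/n\to\pi$.

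Condition on the training data, the unlabeled pooled sample, the tie-breaking variables, and the set of isolated points that are calibration or kept points. The scores are now fixed and distinct, and the labels in that set are i.i.d. Bernoulli($\kappa/(\kappa+\pi)$). By Kolmogorov's maximal inequality along the score order, the empirical distribution function of the conformal $p$-values in $J$ converges uniformly to the uniform one.

Form $J'$ by removing from $J$ the share $\varepsilon$ with the largest scores. The empirical quantile function of the $p$-values in $J'$ converges uniformly to $z\mapsto\varepsilon+(1-\varepsilon)z$. Each test then accepts $H_{J'}$ with high probability.

- The Simes statistic tends to $\inf_{0<z\le1}\{\varepsilon+(1-\varepsilon)z\}/z=1>\alpha$. The Storey estimate tends to a limit of at least 1.
- The average of $-\log p_j$ tends to $(1-\varepsilon)^{-1}\int_\varepsilon^1(-\log z)\,dz<1$. Fisher's critical value, on the same scale, tends to 1.
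- The normalized ranks of $J'$, pooled with the calibration sample, are asymptotically uniform on $[0,z_0]$ for some $z_0<1$. The average Shiraishi score tends to $z_0^{-1}\int_0^{z_0}g<\int_0^1g$. Its critical value tends to $\int_0^1g$.

Thus $d([n])\le n-|J'|=(1-\pi(1-\varepsilon)+o_{\mathbb P}(1))n$, simultaneously for any finite list of these tests. Let $\varepsilon\downarrow0$ and $\pi\uparrow\pi_1$. ∎
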